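\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage{url,cite}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vv}{\bm{v}}
\newcommand{\va}{\bm{a}}
\newcommand{\mPhi}{\bm{\Phi}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cogent}{CoGEnT\xspace}

\newtheorem{theorem}{Theorem}[section]

\title{The Last Small Step: A Simpler Convergence Proof for
Forward - Backward Greedy Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Signals built from a few ``atoms'' can often be recovered by
least-squares fitting over an atomic-norm ball. The \cogent algorithm
of Rao, Shah, and Wright solves this problem by alternating
conditional gradient steps, which may be inexact, with steps that
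discard atoms. Its authors proved an $O(1/T)$ rate with explicit
constants. This paper gives a simpler proof of their result. Existing
analyses of conditional gradient compare the line search with a
designed sequence of step sizes, or solve a quadratic recurrence. We do
neither, and look only at the step that was actually taken: a small
step certifies that the error is small, while a large step shrinks the
error at least as fast as the claimed bound shrinks. The rate is then
read off at the last small step. The constant obtained is never larger
than the original ones, and both tolerances of the algorithm may take
any value in $[0,1)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse vectors, low-rank matrices, and sums of a few sinusoids are all
short combinations of elements from a known set. The atomic norm
\cite{venkat} turns such structure into a convex constraint, and the
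conditional gradient (CG) method \cite{frankwolfe} handles the
constraint by adding one atom at a time. Because early atoms may turn
out to be poor choices, Rao, Shah, and Wright \cite{rsw} proposed
\cogent (``Conditional Gradient with Enhancement and Truncation''),
which may give back a fixed fraction of the progress of each iteration
in exchange for a shorter representation. Their main theorem says that
the $O(1/T)$ rate of CG survives, even when the new atom is selected
only approximately.

We give a short, self-contained proof of this theorem, in its exact and
approximate forms and with its stated constants. The proof (a) uses no
\emph{trial step sizes}, (b) solves no \emph{nonlinear recurrence}, and
(c) has no \emph{start-up phase}.

\subsection{Preliminaries and Notation}
\label{sec:prelim}

Let $\A$ be a bounded, possibly infinite, set of atoms in a Euclidean
space, with $\A=-\A$, and let
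$\|\vx\|_\A := \inf\{s>0 : \vx \in s\,\mathrm{conv}(\A)\}$. Given a
linear map $\mPhi$, data $\vy$, and a radius $\tau>0$, the problem is
\begin{equation}
\label{eq:opt}
\min_{\vx} \; f(\vx) := \tfrac12 \|\vy-\mPhi\vx\|^2
\quad \text{s.t.} \quad \|\vx\|_\A \le \tau .
\end{equation}
We fix a solution $\vx^*$. For iterates $\vx_0,\vx_1,\dotsc$ we write
\begin{align*}
\delta_t &:= f(\vx_t)-f(\vx^*), & D &:= \delta_0, \\
L &:= \|\mPhi^T\mPhi\|, & R &:= \sup_{\va\in\A}\|\va\| ,
\end{align*}
and we call $\delta_t$ the \emph{error}. Every feasible point lies in
the closed convex hull of $\tau\A$, and so has Euclidean norm at most
$R\tau$.

\subsection{Past Work: Rates for Conditional Gradient}
\label{sec:past}

The shortest proofs of the $O(1/T)$ rate that we know are of two kinds.
(See \cite{survey} for a review.)

The first kind compares the line search with a schedule of trial steps,
usually $2/(t+2)$. It then verifies a guessed bound by induction
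\cite{jaggi}, \cite[Theorem~4.4]{pokutta_intro}, or sums a suitably
weighted potential \cite{bansal}. Atoms of a given relative accuracy
are handled by redesigning the schedule
\cite[Appendix~C]{lacoste}, \cite{locatello}. As we note in
Section~\ref{sec:analysis}, the resulting bound needs further work
before it yields the constants of \cite{rsw}.

The second kind goes back to \cite{frankwolfe}. It eliminates the step
size to reach a recurrence
$\delta_{t} \le \delta_{t-1}-c\,\delta_{t-1}^2$, valid once the error is
below a threshold, and solves the recurrence by induction or by passing
to reciprocals \cite[Lemma~2.1]{beck},
\cite[Lemma~2.5]{pokutta_beyond}. The proof in \cite{rsw} is of this
kind. It uses three trial steps: $0$ for monotonicity, $1$ for the first
iterate, and a multiple of the current error afterwards. It then checks
that $c>0$ and that the errors stay in the range where
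$\delta-c\,\delta^2$ is increasing, and ends with an induction.

\subsection{Small and Large Steps}
\label{sec:idea}

We keep the step size $\gamma_t$ returned by the line search as the
central quantity. For explicit constants $\theta\in(0,1]$ and $B$, it
satisfies two inequalities, each linear in $\gamma_t$:
\begin{align}
\delta_t &\le \left(1-\tfrac12\theta\gamma_t\right)\delta_{t-1},
\label{eq:large}\\
\delta_t &\le B\gamma_t .
\label{eq:small}
\end{align}
Call step $t$ \emph{small} if $\frac12\theta\gamma_t \le 1/(t+1)$, and
\emph{large} otherwise. After a small step, $(t+1)\delta_t$ is at most
$2B/\theta$, by \eqref{eq:small}. A large step cannot increase this
quantity, by \eqref{eq:large}. The first step is always small, so the
rate follows.

The ingredients have precedents. Inequality \eqref{eq:large} is the
classical progress estimate (see \cite[Lemma~1.5]{survey}) combined with
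the duality gap bound. Inequality \eqref{eq:small} is the line search
formula read backwards when $\gamma_t<1$; when $\gamma_t=1$, it is the
calculation that \cite{rsw} makes for the first iterate. The closest
arguments in form that we know concern prescribed step sizes. Hough
\cite[Section~3.2]{hough} bounds the gap of a variational inequality on
a strongly convex set by the larger of a contracted gap and a multiple
of the step, and Pokutta \cite[Theorem~3.9]{pokutta_beyond} separates a
small-error branch from a recursive branch under a sharpness condition.
Our contribution is to sort the iterations by the output of the line
search itself, which leaves no recurrence to solve.

\subsection{Outline of the Paper}

Section~\ref{sec:algo} recalls the algorithm.
Section~\ref{sec:analysis} states the theorems of \cite{rsw} and the
stronger form that we prove. Section~\ref{sec:example}, which the proofs
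do not use, shows by example that our constant cannot be lowered in
general. The proofs are in the appendix.

\section{Algorithm}
\label{sec:algo}

Algorithm~\ref{alg:cogent} describes \cogent in terms of its iterates.
We leave out the bookkeeping of atoms and coefficients, and specify the
enhancement and truncation steps only by what they guarantee.

\begin{algorithm}[!ht]
\caption{\cogent \cite{rsw}, in terms of its iterates}
\label{alg:cogent}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} feasible $\vx_0$, parameter $\eta\in[0,1)$;
\FOR{$t=1,2,\dotsc$}
\STATE $\va_t \leftarrow \arg\min_{\va\in\A}
  \la\nabla f(\vx_{t-1}),\va\ra$; \label{st:forward} \COMMENT{FORWARD}
\STATE $\vv_t \leftarrow \tau\va_t-\vx_{t-1}$;
\STATE $\gamma_t \leftarrow \arg\min_{\gamma\in[0,1]}
  f(\vx_{t-1}+\gamma\vv_t)$; \COMMENT{LINE SEARCH}
\STATE Choose a feasible $\tilde\vx_t$ with \\
  $f(\tilde\vx_t)\le f(\vx_{t-1}+\gamma_t\vv_t)$;
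  \label{st:enhance} \COMMENT{ENHANCEMENT}
\STATE Choose a feasible $\vx_t$ with \\
  $f(\vx_t)\le \eta f(\vx_{t-1})+(1-\eta)f(\tilde\vx_t)$;
  \label{st:backward} \COMMENT{BACKWARD}
\ENDFOR
\end{algorithmic}
\end{algorithm}

In \cite{rsw}, Step~\ref{st:enhance} is an optional descent on the
coefficients, started at the line search point. For
Step~\ref{st:backward} there are two procedures, one deleting atoms and
one replacing the basis. Each accepts a feasible candidate only if it
passes the displayed test, and keeps $\tilde\vx_t$ if no candidate does.
The point $\tilde\vx_t$ passes the test too, since
$f(\tilde\vx_t)\le f(\vx_{t-1})$. All these variants are therefore
covered. Apart from feasibility, we use the last two steps only through
\begin{equation}
\label{eq:accept}
f(\vx_t) \le \eta f(\vx_{t-1}) + (1-\eta) f(\vx_{t-1}+\gamma_t\vv_t).
\end{equation}

\section{Convergence Results}
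\label{sec:analysis}

We first recall the two theorems of \cite{rsw}. In both we take $D>0$.
(If $D=0$, then every error is zero by \eqref{eq:accept}, while the
denominators below may vanish.)

\begin{theorem}[Rao, Shah, and Wright]
\label{thm:exact}
For $\eta\in(0,1/2]$, the iterates of Algorithm~\ref{alg:cogent} satisfy
$\delta_T\le \bar C/(T+1)$ for all $T\ge1$, where
\begin{align*}
\bar C_1 &:= \eta D+2(1-\eta)LR^2\tau^2, \\
\bar C &:= \frac{2\bar C_1^2}{(1-\eta)(\bar C_1-LR^2\tau^2)} > 0 .
\end{align*}
\end{theorem}

The exact minimization in Step~\ref{st:forward} can be relaxed. Given a
tolerance $\omega\in[0,1)$, we allow any atom $\va_t$ for which
\begin{equation}
\label{eq:approx}
\la\nabla f(\vx_{t-1}),\vv_t\ra \le (1-\omega)
\inf_{\va\in\A}\la\nabla f(\vx_{t-1}),\tau\va-\vx_{t-1}\ra .
\end{equation}
The exact step is the case $\omega=0$.

\begin{theorem}[Rao, Shah, and Wright]
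\label{thm:approx}
For $\eta\in(0,1/3)$, $\omega\in(0,1/4)$, and atoms chosen according to
\eqref{eq:approx}, we have $\delta_T\le\tilde C/(T+1)$ for all $T\ge1$,
where
\begin{align*}
\tilde C_1 &:= (\eta+\omega(1-\eta))D+2(1-\eta)LR^2\tau^2, \\
\tilde C &:= \frac{2\tilde C_1^2}
  {(1-\eta)[(1-\omega)\tilde C_1-LR^2\tau^2]} .
\end{align*}
\end{theorem}

We obtain both from the following statement.

\begin{theorem}
\label{thm:main}
Let $\eta,\omega\in[0,1)$, and let the atoms be chosen according to
\eqref{eq:approx}. Then
\begin{equation}
\label{eq:rate}
f(\vx_T)-f(\vx^*) \le \frac{2B}{\theta\,(T+1)}
\quad \text{for all } T\ge1,
\end{equation}
where
\begin{align*}
\theta &:= (1-\eta)(1-\omega), \\
m &:= LR^2\tau^2/(1-\omega), \\
B &:= \max\{4m,\;(1-\theta)D+2\theta m\}.
\end{align*}
\end{theorem}

The two terms in $B$ correspond to the two outcomes of the line search,
$\gamma_t<1$ and $\gamma_t=1$. For $\eta=\omega=0$, the constant
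$2B/\theta$ is the familiar $2L(2R\tau)^2$ of plain CG, with no
dependence on $D$.

For comparison, the argument of \cite{lacoste}, applied to \cogent with
trial steps $2/(\theta t+2)$, gives the bound $2(4m+D)/(\theta T+2)$.
This does not imply Theorem~\ref{thm:approx}: for $D=2m$ it behaves like
$12m/(\theta T)$, whereas $\tilde C=8m/\theta$. One can reach
\eqref{eq:rate} with the trial steps $2/(\theta(t+1))$, but these exceed
$1$ in the early iterations, which then need their own treatment before
the induction starts. In our proof the same numbers are only thresholds,
and it does no harm when they exceed $1$.

\section{Example: Tightness of the Constant}
\label{sec:example}

Fix $\eta,\omega\in[0,1)$ and $h\in(0,1/2]$. In $\R^2$, take $\mPhi=I$,
$\tau=1$, and
\[
\A=[-1,1]\times[-h,h], \quad \vy=(1,1+h), \quad \vx_0=(1,0).
\]
Then $\vx^*=(1,h)$ and $m=(1+h^2)/(1-\omega)$. Since $D<1<m$, we have
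$B=4m$.

Suppose that $\vx_{t-1}=(1,h-s)$ with $0<s\le h$, so that
$\delta_{t-1}=s+s^2/2$. The atom $\va_t=(-1,h-\omega s)$ satisfies
\eqref{eq:approx} with equality, and the line search lowers $f$ by
\[
G=\frac{(1-\omega)^2s^2(1+s)^2}{8+2(1-\omega)^2s^2} < \delta_{t-1}.
\]
We skip the enhancement and let the backward step return the single atom
$(1,h-s')$, with $0<s'<s$, whose error is $\delta_{t-1}-(1-\eta)G$. This
choice is unfavorable but permitted, and the construction can be
repeated. By Theorem~\ref{thm:main} we have $s\to0$, and hence
\[
\frac1{\delta_t}-\frac1{\delta_{t-1}}
=\frac{(1-\eta)G}{\delta_t\,\delta_{t-1}}
\longrightarrow \frac{\theta(1-\omega)}{8}.
\]
It follows that $(T+1)\delta_T\to(2B/\theta)/(1+h^2)$. Since $h$ can be
arbitrarily small, the factor $2$ in \eqref{eq:rate} cannot be reduced
for any pair $(\eta,\omega)$.

\section{Conclusion}

We proved the convergence theorem for \cogent from two inequalities
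about the step size that the algorithm takes. The argument treats exact
and inexact forward steps together, removes the restrictions on $\eta$
and $\omega$, and gives a constant that is never larger than the
original ones.

\appendix[Proofs of Convergence]

We prove Theorem~\ref{thm:main}, and then compare its constant with
those of Theorems~\ref{thm:exact} and~\ref{thm:approx}. No result from
the literature is used.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $t\ge1$, and denote the scaled slope and curvature of $f$ along
$\vv_t$ by
\[
g:=-\frac{\la\nabla f(\vx_{t-1}),\vv_t\ra}{1-\omega}, \qquad
q:=\frac{\|\mPhi\vv_t\|^2}{1-\omega}.
\]
From $\|\vv_t\|\le2R\tau$ we get $q\le4m$. As $\vx^*$ lies in the closed
convex hull of $\tau\A$, condition \eqref{eq:approx} and the convexity
of $f$ give
\[
g \ge \la\nabla f(\vx_{t-1}),\vx_{t-1}-\vx^*\ra \ge \delta_{t-1} \ge 0 .
\]
A step of size $\gamma$ lowers $f$ by exactly
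$(1-\omega)(\gamma g-\frac12\gamma^2q)$. The line search maximizes this
over $[0,1]$, so $\gamma_tq\le g$, with equality if $\gamma_t<1$. By
\eqref{eq:accept},
\begin{equation}
\label{eq:step}
\delta_t \le \delta_{t-1}-\theta\left(\gamma_tg-\tfrac12\gamma_t^2q\right)
\le \left(1-\tfrac12\theta\gamma_t\right)\delta_{t-1}.
\end{equation}
This is \eqref{eq:large}. In particular the errors never increase, so
$\delta_{t-1}\le D$. We obtain \eqref{eq:small} from
\begin{align*}
\delta_t &\le \delta_{t-1}\le g=\gamma_tq\le B\gamma_t
  && \text{if } \gamma_t<1, \\
\delta_t &\le (1-\theta)\delta_{t-1}+2\theta m\le B\gamma_t
  && \text{if } \gamma_t=1,
\end{align*}
where the second line uses the first inequality in \eqref{eq:step}.

Given $T\ge1$, let $t\le T$ be the last index with
$\frac12\theta\gamma_t\le1/(t+1)$. There is one, because
$\theta\gamma_1\le1$. For $t<k\le T$ we have
$\frac12\theta\gamma_k>1/(k+1)$, so \eqref{eq:large} gives
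$(k+1)\delta_k\le k\,\delta_{k-1}$. Therefore, by \eqref{eq:small},
\[
(T+1)\delta_T \le (t+1)\delta_t \le (t+1)B\gamma_t \le 2B/\theta ,
\]
which is \eqref{eq:rate}. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:approx}}

In the notation of Theorem~\ref{thm:main},
\[
\tilde C_1=(1-\theta)D+2\theta m, \qquad
\tilde C=\frac2\theta\cdot\frac{\tilde C_1^2}{\tilde C_1-m},
\]
and $\bar C_1$ and $\bar C$ are the values of these constants at
$\omega=0$. In both theorems $1/2\le\theta<1$ and $D>0$, so
$\tilde C_1>m$. The last fraction is then at least $\tilde C_1$. It is
also at least $4m$, because $(\tilde C_1-2m)^2\ge0$. Hence
$2B/\theta\le\tilde C$, and both theorems follow from \eqref{eq:rate}.
\hfill$\square$

\end{document}
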